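# Top Trading Cycles in Large Markets: A Lottery in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top Trading Cycles (TTC) uses no randomization. We show that it nonetheless converges to a lottery in the one-to-one market with $n$ agents, $n$ objects, and independent uniform preferences and priorities. Suppose an observer knows all priorities and all but $k$ preference lists, where $k\to\infty$ and $k=o(n)$. Her odds for a given agent's assignment are asymptotically those of an explicit, nondegenerate lottery that depends only on that agent's local surroundings. Redrawing the $k$ lists reassigns a fraction of agents that converges to a constant $\gamma\ge 1/5$, which we characterize by an integral equation. Redrawing a single list reassigns a fraction that is asymptotically uniform on $[0,\gamma]$.

## 1 Introduction

A school district that wants an efficient and strategy-proof assignment has two standard options. Random Serial Dictatorship (RSD) settles conflicts by lot. TTC, as adapted to school choice by Abdulkadiroğlu and Sönmez (2003), settles them by letting agents trade their priorities. Part of TTC's appeal is that it seems to leave nothing to chance.

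Che and Tercieux (2026) show that in a large uniform market, the winner of an object under TTC has no higher priority for it, on average, than under RSD. What, then, decides who wins? The answer could be a stable feature of the contestants, such as the popularity of the objects at which they have high priority. It could also be luck. The known equivalences between TTC and RSD cannot separate these explanations, because they average over priorities.

This paper separates them, in the same model. Hide the preference lists of $k$ agents and reveal everything else. Our main result (Theorem 2) identifies the conditional distribution of any other agent's assignment when $k\to\infty$ and $k=o(n)$. It is the distribution produced by a **local lottery**: give independent uniform numbers to participants some distance from the agent, and propagate them toward her by a simple rule. The limit is the same throughout this range of $k$. An observer who lacks only $\log\log n$ lists forecasts no better than one who sees a large but bounded neighborhood of the agent.

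Theorem 1 measures the luck that remains. Two draws disagree for a fraction $\gamma\ge 1/5$ of agents. Redrawing one list already produces half of this disagreement in expectation. Under a serial dictatorship with a fixed order, one redrawn list changes only $O(\log n)$ assignments in expectation.

The cause is a chain reaction. An agent who loses her object points to a random new one. This pulls forward pieces of several cycles that would have cleared later, and each broken cycle leaves someone else to point anew.

These results clarify what priorities do under TTC. They act as lottery tickets. An agent with top priority nowhere receives her first choice with limiting probability about $0.28$, and one top priority raises this to about $0.56$. The draw itself is supplied by the reports of strangers.

The proof has three parts. We show that one discrepancy between two runs grows to a linear number almost immediately. We derive an equation for the joint distribution of a participant's departure times in the two runs, and classify its solutions. Finally, we show that two independent draws of the local lottery satisfy the same equation.

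The paper relates to three literatures. The first is the probabilistic analysis of TTC and its equivalence with RSD (Frieze and Pittel, 1995; Knuth, 1996; Abdulkadiroğlu and Sönmez, 1998; Pathak and Sethuraman, 2011; Che and Tercieux, 2026). That work describes a single run, whereas we need the joint law of two. Leshno and Lo (2021) obtain deterministic cutoffs in a different limit, with finitely many large schools.

The second concerns small perturbations. Gonczarowski and Thomas (2024) show that one applicant's effect on TTC can be very complex in the worst case. Kamada and Yasuda (2025) study cycles that fail when a participant drops out. For stable matching, see Ashlagi, Kanoria and Leshno (2017) on adding one agent, and Ahlberg, Deijfen and Sfragara (2024) on noise sensitivity.

The third is the theory of recursive tree processes. Our recursion resembles that of frozen percolation (Aldous, 2000). Testing whether such a process is determined by its tree, by comparing two conditionally independent copies, is due to Aldous and Bandyopadhyay (2005). Ráth, Swart and Terpai (2021) used that test, with scale invariance, to show that frozen percolation on the binary tree is not so determined. Theirs is the closest mathematical precedent. Our recursion is different, and we must also find which solution the finite market selects.

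Section 2 gives an example and Section 3 the model. Section 4 develops a sequential representation of TTC. Section 5 presents the main results, and Section 6 discusses them.

## 2 Example

There are three agents, $1,2,3$, and three objects, $a,b,c$. Agents 1 and 2 both rank $a$ first. Objects $a$, $b$ and $c$ give top priority to agents 3, 1 and 2, respectively.

If agent 3 ranks $b$ first, the cycle $3\to b\to 1\to a\to 3$ clears and agent 1 wins $a$. If she ranks $c$ first, the cycle $3\to c\to 2\to a\to 3$ clears and agent 2 wins. The contest is decided by someone who does not want the prize.

The winner is the contestant whom the trading path reaches first. An agent with high priority at popular objects has many paths leading to her, which improves her odds. But cycles in a large market have length of order $\sqrt n$, so the path actually taken depends on distant participants. We show that both influences survive in the limit.

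## 3 Model

There is a set $I$ of $n$ agents and a set $O$ of $n$ objects. We call both **vertices**. Each vertex has a **list**, a strict ranking of the other side. Lists are independent and uniform.

Under TTC, every remaining vertex points to the first remaining vertex on its list. Cycles are removed, and each agent in a cycle receives the object she points to. A cycle persists until it is removed, so the order of removal does not affect the resulting matching $\mu$.

Fix a set $V_0$ of $k\ge1$ agents. Let $\mathcal F$ be the information in all other lists, including all priorities. Redraw the lists in $V_0$ independently, let $\mu'$ be the new matching, and put
$$D=\#\{i\in I:\mu(i)\ne\mu'(i)\}.$$

## 4 A Sequential Representation of TTC

We compute TTC by following a single path, in the spirit of Abdulkadiroğlu and Sönmez (1999). Keep a **stack** of vertices. If it is empty, *visit* the lowest-numbered remaining object and put it on the stack. Otherwise *query* the top vertex, whose *answer* is its favorite remaining vertex. If the answer is not on the stack, visit it and put it on top. If it is on the stack, remove the resulting cycle.

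We call this procedure a **run**, and its sequence of answers the **record**. Let $\tau(v)$ be the position of $v$ in the visiting order. Given the past, each answer is uniform over the remaining vertices on the other side. Every initial segment of the visiting order contains equally many agents and objects, to within one.

Fix $\eta\in(0,1)$ and stop after $T^*=\lfloor 2(1-\eta)n\rfloor$ visits, setting $\tau=\infty$ for unvisited vertices. A vertex $y$ is **regular** if it is visited at stack height at least $n^{0.4}$, is queried exactly once, and answers with an unvisited vertex. That answer, denoted $y^+$, is its successor in the visiting order.

When $y$ is visited, let $X_y$ be the set of remaining vertices that can be removed by successively clearing cycles that avoid $y$. This set does not depend on $y$'s list, and $y$ is queried again only if its first answer lies in $X_y$.

**Lemma 1.** With probability tending to one:

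(a) the stack never exceeds $n^{0.6}$;

(b) at most $n^{0.7}$ cycles are removed, and at most $n^{0.9}$ visited vertices are irregular;

(c) $|X_y|\le n^{0.8}$ for every $y$ visited at height at least $n^{0.4}$.

*Proof.* See Appendix A. ∎

Now condition on the record of the first run, and perform a second run on the redrawn profile, with positions $\tau'$. Call $y\notin V_0$ **ordinary** if it was regular or unvisited in the first run. Let $F_y$ be the set of opposite-side vertices that remained at its query in the first run, with $F_y=\emptyset$ if it was unvisited. An ordinary vertex is **blocked** once $y^+$ has been removed in the second run.

**Lemma 2.** Consider the first query of an ordinary vertex $y$ in the second run, and let $A$ be the set of remaining opposite-side vertices. With probability $|A\setminus F_y|/|A\cup F_y|$, the vertex **rises**: its answer is uniform on $A\setminus F_y$. Otherwise it answers $y^+$ if it is not blocked, and **falls** if it is blocked. The answer of a falling vertex is uniform on $A$.

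*Proof.* Each answer restricts only one list, so the lists remain independent. All we know about $y$ is that $y^+$ is its favorite in $F_y$. Each member of $A\setminus F_y$ is still its favorite in $A\cup F_y$ with probability $1/|A\cup F_y|$. Otherwise that favorite is $y^+$, and the order below $y^+$ is uniform. ∎

A regular vertex rises when its new answer is better than its old one, and falls when it is worse. Members of $V_0$ also answer uniformly on $A$, and we count them as falling. The two profiles are exchangeable, so Lemma 2 also holds with the runs reversed.

The runs agree up to $\tau_0$, the position of the first member of $V_0$. Let $N(T)$ count the vertices that are regular in both runs, have $\tau,\tau'\le T$, and give different answers.

**Proposition 1 (Immediate divergence).** Fix $k$, $\eta$ and $\theta>0$. Then
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\Pr\{\tau_0+\theta n\le T^*,\ N(\tau_0+\theta n)<\varepsilon n\}=0.$$

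*Proof.* See Appendix B. ∎

## 5 TTC as a Lottery

### 5.1 The law of two runs

Let $\nu$ be a probability measure on $[0,1]^2$ with uniform marginals and survival function $G(s,t)=\nu((s,1]\times(t,1])$. If $\nu$ describes departure times in two runs, then $G$ is the mass remaining in both. The masses remaining in at least one run, and in exactly one, are
$$U_G=2-s-t-G,\qquad \Delta_G=2-s-t-2G.$$
Consider the equation
$$\log\frac{G(s,t)}{(1-s)(1-t)}=\int_{[0,s]\times[0,t]}\frac{d\nu}{U_G},\qquad s,t<1.\tag{1}$$
Identical runs give the *diagonal* solution $\min(1-s,1-t)$. Call a solution **proper** if $G<\min(1-s,1-t)$ throughout $(0,1)^2$.

**Theorem 1 (Redrawing).** Equation (1) has exactly one proper solution $G_*$. Let $\nu_*$ be its measure and set $\gamma=\int(\Delta_{G_*}/U_{G_*})\,d\nu_*$. Then $\gamma\ge1/5$, and in the market of Section 3:

(a) for fixed $k$, $D/n$ converges in distribution to $\gamma$ times the maximum of $k$ independent uniform variables on $[0,1]$;

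(b) if $k\to\infty$ and $k=o(n)$, then $D/n\to\gamma$ in probability.

The proof uses two further propositions. Continue both runs to the end. Let $\nu^n_I$ put mass $1/n$ at $(\tau(i)/2n,\tau'(i)/2n)$ for each agent $i$. Let $\chi^n_I$ be the part contributed by agents whose first answers differ. Define $\nu_O^n$ and $\chi_O^n$ likewise.

**Proposition 2.** Let $k=o(n)$. Every subsequential limit in distribution of these four measures has the following properties almost surely. The measures $\nu_I,\nu_O$ have uniform marginals, and their survival functions $G,H$ satisfy
$$\log\frac{H(s,t)}{(1-s)(1-t)}=\int_{[0,s]\times[0,t]}\frac{d\nu_I}{U_H},\qquad \log\frac{G(s,t)}{(1-s)(1-t)}=\int_{[0,s]\times[0,t]}\frac{d\nu_O}{U_G}.\tag{2}$$
Moreover, $\chi_I=(\Delta_H/U_H)\nu_I$ and $\chi_O=(\Delta_G/U_G)\nu_O$.

*Proof.* See Appendix C. ∎

For $h\in[0,1)$, define the *delay* of a function $K$ by
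$$K^h(s,t)=(1-h)K\Big(\frac{s-h}{1-h},\frac{t-h}{1-h}\Big)\quad\text{for }s,t\ge h,$$
and $K^h=\min(1-s,1-t)$ elsewhere. We regard the diagonal solution as having delay $h=1$.

**Proposition 3.** In every solution of (2), $G=H$, and this function is either diagonal or a delay of a proper solution of (1). There is at most one proper solution, and its constant satisfies $\gamma\ge1/5$.

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* Fix $k$. Take a subsequential limit of the four measures jointly with $\tau_0/2n$, and call the last limit $h_0$. Agents are visited in uniform order, so $h_0$ is distributed as the minimum of $k$ uniforms. By Propositions 2 and 3, the limit has some delay $h$. The runs agree before $\tau_0$, so $h\ge h_0$.

The measures $\chi_I,\chi_O$ vanish on $[0,h]^2$. Proposition 1, with $\eta$ and $\theta$ arbitrarily small, therefore forces $h=h_0$ almost surely. In particular, a proper solution exists. By Lemma 1, first answers are final for all but $o_p(n)$ vertices. Thus $D/n$ converges to the total mass of $\chi_I$, which is $\gamma(1-h_0)$. This proves (a).

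For (b), every subsequential limit of $D/n$ again has the form $\gamma(1-h)\le\gamma$. For $i\notin V_0$,
$$\Pr\{\mu(i)=\mu'(i)\}=\mathbb E\sum_o\Pr\{\mu(i)=o\mid\mathcal F\}^2.\tag{3}$$
By Jensen's inequality, this decreases as $V_0$ grows. Part (a) then gives $\liminf\mathbb E[D/n]\ge\gamma j/(j+1)$ for every $j$. Hence every limit equals $\gamma$ almost surely. ∎

### 5.2 The lottery

A **claim of rank $j$** on a vertex $x$ is a tuple $(v;w_1,\dots,w_{j-1})$ such that $v$'s list begins $w_1,\dots,w_{j-1},x$.

Fix an agent $i$ with list $o_1,o_2,\dots$, and integers $r,R$. Her **neighborhood** is the following forest of depth $r$. Its roots are $i,o_1,\dots,o_R$. The children of a node $x$ are the members of all claims on $x$ of rank at most $R$, grouped by claim. If $x$ entered the forest as an entry on $v$'s list, then $v$'s claim on $x$ is omitted. In particular, $i$'s claims on $o_1,\dots,o_R$ are omitted.

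**Definition (Local lottery).** Give the nodes at depth $r$ independent uniform times $u(\cdot)\in[0,1]$. Call a claim **live** if $u(v)>u(w_l)$ for all $l<j$. Working toward the roots, set
$$u(x)=\min\{u(v): v\text{ has a live claim on }x\},\tag{4}$$
with $\min\emptyset=1$. Agent $i$ receives the first $o_j$ with $u(o_j)>u(i)$, if there is one. Let $\pi_i^{r,R}(o)$ be the probability that she receives $o$.

A claim is live when everything the claimant prefers has already left. Rule (4) says that a vertex leaves with its earliest live claimant.

**Theorem 2 (Lottery).** In the market of Section 3, let $k\to\infty$ and $k=o(n)$, and let $i\notin V_0$. Then
$$\lim_{r\to\infty}\limsup_{R\to\infty}\limsup_{n\to\infty}\ \mathbb E\sum_{o\in O}\Big|\Pr\{\mu(i)=o\mid\mathcal F\}-\pi_i^{r,R}(o)\Big|=0.$$
In the same iterated limit, $\mathbb E\sum_o\pi_i^{r,R}(o)^2\to1-\gamma\le4/5$.

*Proof.* See Appendix E. ∎

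Priorities thus affect an agent's odds, even though they do not protect her at the objects she wants.

**Corollary 1 (Priorities as tickets).** Fix $d\ge0$. Conditional on having top priority at exactly $d$ objects, an agent receives her first choice with probability tending to
$$1-\int_0^1(1-s)^{d+1}e^s\,ds.$$
This is $3-e$ for $d=0$ and $6-2e$ for $d=1$.

**Corollary 2 (Justified envy).** Let $J$ count the agents $i\notin V_0$ who prefer $\mu(i)$ to $\mu'(i)$ and have higher priority at $\mu(i)$ than its new recipient. If $k=o(n)$, then $\mathbb E J=\frac14\mathbb E D+o(n)$. In particular, $\mathbb EJ/n\to\gamma/8$ when $k=1$.

*Proofs.* See Appendix F. ∎

## 6 Discussion

### 6.1 Comparison with serial dictatorship

Fix a serial order and redraw one agent's list. After her turn, the two sets of remaining objects differ by at most one exchange, and later choices preserve this property. A later agent facing $j$ objects chooses differently only if her favorite in the union is one of the two exchanged objects. This has probability at most $2/(j+1)$. The expected number of changes is therefore at most $1+2\log n$.

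Under TTC it is $(\gamma/2+o(1))n$. The two mechanisms give agents the same odds when priorities are random. But a district using RSD can keep its lottery numbers when a report is corrected, while one using TTC has no numbers to keep.

### 6.2 Scope

The theorems concern balanced one-to-one markets with independent uniform lists. They give neither a rate of convergence nor a closed form for $\gamma$. We make no claim about correlated lists or objects with several seats. In view of Leshno and Lo (2021), one would expect the role of luck to shrink as capacities grow.

## 7 Conclusion

In the canonical large market, TTC has a stable component and a random one. Nearby preferences and priorities determine each agent's odds. The realization depends so finely on the whole profile that hiding any growing, sublinear number of lists leaves exactly those odds. In this market, the choice between TTC and RSD is a choice between two lotteries.

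# Appendix

Below, $c,C$ are positive constants that may depend on $\eta$, and $n$ is large.

## A Proof of Lemma 1

At least $\eta n$ vertices remain on each side, and there are at most $3n$ queries.

(a) To grow past $L=n^{0.6}$, the stack must undergo about $L/2$ consecutive queries that miss its lowest $\lfloor L/2\rfloor$ positions. Each query hits them with probability at least $cL/n$. The total probability is at most $3n\exp(-cL^2/n)$.

(b) While (a) holds, a query closes a cycle with probability $O(n^{-0.4})$. The expected number of such cycles is $O(n^{0.6})$. Each makes at most two vertices irregular: the one that closes it and the one queried again.

A query hits the lowest $n^{0.4}$ positions with probability $O(n^{-0.6})$. Between two such hits, at most $n^{0.4}$ vertices are visited below height $n^{0.4}$. The expected numbers of visits and queries below that height are thus $O(n^{0.8})$. Apply Markov's inequality.

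(c) Let $Y$ be the stack when $y$ is visited. Draw $x_1,\dots,x_{20}$ independently and uniformly from the remaining vertices. For each in turn, unless it has already been removed, run a second stack from it until that stack empties. Abort if some $x_j$ or some answer lies in $Y$. In that case a path of pointers leads from the current $x_j$ to $y$, so $x_j\notin X_y$.

Each query aborts with probability at least $cn^{-0.6}$. Thus $n^{0.7}$ queries pass without aborting with probability at most $\exp(-cn^{0.1})$. Before then, $x_j$ has already been removed with probability $O(n^{-0.3})$. Otherwise its stack empties only through an answer equal to $x_j$, and this precedes an answer in $Y$ with probability $O(n^{-0.4})$.

Hence $\mathbb E(|X_y|/2n)^{20}=O(n^{-6})$, and $\Pr\{|X_y|>n^{0.8}\}=O(n^{-2})$. Sum over the visits. ∎

## B Proof of Proposition 1

Let $\mathcal E$ be the event that both runs satisfy Lemma 1. Set $\alpha=5^{-9}$ and let $\varepsilon_0$ be small.

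**Lemma B.1 (Doubling).** Let $1\le m\le\varepsilon_0^2n$, $\varepsilon=\max\{\sqrt{m/n},\,n^{-0.04}\}$ and $\delta=\varepsilon^\alpha$. If $T-\tau_0$ is nonrandom, then
$$\Pr\{\mathcal E,\ T+2\delta n\le T^*,\ N(T)\ge m,\ N(T+2\delta n)<2m\}\le C\delta.$$

*Proof.* Call this event $\mathcal B$. In Steps 1 and 2, condition on a first record that satisfies Lemma 1(a),(b) and $T+2\delta n\le T^*$. Both steps also apply with the runs reversed.

*Step 1: few vertices are blocked.* A *jump* is a rise or fall of an ordinary vertex with $\tau'\le T$. Call $x$ *early* if $\tau(x)\le T+\delta n$. At any jump, at least $\delta n/2-2$ early vertices remain on each side.

Given that $y$ jumps, its answer is early with probability at least $\delta/3$. This is immediate for a fall. If $y$ rises and is early, every opposite-side vertex outside $F_y$ precedes it, so is early. If $y$ rises and is not early, the early members of $F_y$ were on the stack at its first-run query, so there are at most $n^{0.6}$ of them.

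Suppose there are at least $\varepsilon n$ jumps. Except with probability $e^{-c\delta\varepsilon n}\le\delta$, at least $\delta\varepsilon n/4$ of them have early answers. On $\mathcal E$, all but $n^{0.7}$ of these visit a new vertex, which then has different predecessors in the two visiting orders.

Within $\{v:\tau(v),\tau'(v)\le T+\delta n\}$, passing to the common successor maps vertices with a common successor injectively to vertices with a common predecessor, with at most two exceptions. So the number with different successors is at least the number with different predecessors, minus two. Discarding irregular vertices gives
$$N(T+\delta n)\ge\delta\varepsilon n/4-3n^{0.9}\ge2\varepsilon^2n\ge2m.$$
Thus on $\mathcal B$, outside an event of probability $\delta$, there are fewer than $\varepsilon n$ jumps.

If $y$ is blocked and not yet visited in the second run, then $y^+$ was visited through a jump, a query of a non-ordinary vertex, a repeated query, or an empty stack. Hence at most $\varepsilon n+2n^{0.9}\le2\varepsilon n$ unvisited vertices are blocked, up to time $T$.

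*Step 2: one fall produces eight rises.* A *launch* is a fall of a vertex with $\tau'\le T$, at height between $n^{0.4}$ and $n^{0.6}$, when at most $2\varepsilon n$ unvisited vertices are blocked. Condition on a launch, but not on its answer. Let $Z$ consist of the stack, the blocked vertices and the non-ordinary vertices. Then $|Z|\le3\varepsilon n$.

For $j=0,\dots,8$, put $d_j=\delta^{5^j}$ and $\ell_j=\lceil d_j^{-2}\rceil$. Write $\ell=\ell_8$. Note that $\varepsilon=d_8^5$ and $\ell\le2n^{0.016}$. Let $W_j$ be the $\lceil d_jn\rceil$ remaining vertices with smallest $\tau$. These sets are nested, and $\tau\le T+\delta n+1$ on $W_0$.

Follow the successive answers $x_1,\dots,x_\ell$, stopping if one lies in $Z$ or repeats. Until then nothing is removed, and each $x_{p+1}$ is either $x_p^+$ or the answer of a rise. By Lemma 2, a given vertex has probability at most $C/n$ of being $x_1$, or of being the answer of a rise at a given step.

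To meet a fixed set $Y$ within $q$ steps, one of these random answers must land in $Y$, or fewer than $q$ places before a member of $Y$ in the first order. Thus
$$\Pr\{\text{the path meets }Y\text{ within }q\text{ steps}\}\le Cq^2|Y|/n.\tag{5}$$
The path therefore meets $Z$ with probability at most $C\ell^2\varepsilon\le C\delta$. The same argument, applied to the path already traced, bounds the probability of a repeat by $C\ell^3/n\le\delta$.

If $x_p\notin W_j$, then $x_p$ comes after all of $W_j$ in the first order, so $|W_j\cap F_{x_p}|\le n^{0.6}$. One side contains at least half of $W_j$. At every other step, then, the path enters $W_j$ with probability at least $d_j/3$. It runs for $\ell_j$ steps without entering with probability at most $e^{-c/d_j}\le C\delta$. For $j<8$, (5) shows that it enters $W_{j+1}$ within $\ell_j$ steps with probability at most $C\delta$.

So, with probability $1-C\delta$, the path runs for $\ell$ steps and first enters $W_0,\dots,W_8$ at nine distinct steps. The successor of a vertex outside $W_j$ is outside $W_j$. Hence the last eight entrances are made by eight distinct rising vertices.

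After the path enters $W_0$, rises decrease $\tau$ and other steps increase it by one. These eight vertices therefore have $\tau,\tau'\le T+2\delta n$. They are regular in the first run, and regular in the second unless queried again.

To rule that out, condition at the query of $y=x_p$ on all other lists as well. This determines the second run's set $X_y$ and leaves the law of $y$'s answer unchanged. The probability that $|X_y|\le n^{0.8}$ and $y$ rises into $X_y$ is at most $Cn^{-0.2}$. Its sum over the path is at most $\delta$.

Call the launch *successful* if none of these exceptional events occurs. Its conditional probability of failure is at most $C\delta$. On $\mathcal E$, a successful launch contributes eight vertices to $N(T+2\delta n)$. No vertex on its path falls, so different successful launches contribute different vertices.

*Step 3: symmetry.* Each vertex counted by $N(T)$ falls in at least one of the two directions. On $\mathcal B$, outside the exceptions of Step 1, one direction therefore has at least $\lceil m/2\rceil$ launches. By Markov's inequality, more than half of the first $\lceil m/2\rceil$ launches fail with probability at most $C\delta$, in either direction. Otherwise $N(T+2\delta n)\ge8\cdot m/4=2m$. ∎

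To start the doubling, consider the first member $y$ of $V_0$ to be visited. There are $O(n^{0.8})$ low queries in expectation, and each has its answer in $V_0$ with probability $O(1/n)$. So $y$ is visited at height at least $n^{0.4}$ with high probability. Its two answers are independent and uniform. With high probability they differ and avoid both the stack and the respective sets $X_y$. Thus $N(\tau_0)\ge1$ on $\{\tau_0+\theta n\le T^*\}$, outside an event of probability $o(1)$.

Apply Lemma B.1 successively with $m=1,2,4,\dots$ up to $\varepsilon_0^2n$, increasing $T$ by $2\delta n$ each time. The values of $\delta$ sum to at most
$$C\varepsilon_0^\alpha+n^{-0.04\alpha}(1+\log_2n).$$
For small $\varepsilon_0$ this is below $\theta/2$. We obtain $N(\tau_0+\theta n)\ge\varepsilon_0^2n$, outside an event of probability $C\varepsilon_0^\alpha+o(1)$. ∎

## C Proof of Proposition 2

The marginals are uniform because initial segments of the visiting order are balanced. Let $\phi^n$ be the part of $\chi_I^n$ from agents whose first answer in the second run is worse. Pass to a further subsequence on which it converges to $\phi$, and realize all the convergence almost surely. The survival functions $H_n$ then converge uniformly.

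We work in $[0,1-\eta]^2$ with $\eta$ arbitrary. Stacks, irregular vertices and $V_0$ contribute only $o_p(n)$ to any count. We also use the fact that a sum of $O(n)$ adapted indicators differs from the sum of their conditional probabilities by $O_p(\sqrt n)$.

Consider a regular agent with normalized positions $(s,t)$. In Lemma 2, the sets $F_y$, $A$ and $A\cap F_y$ have sizes $n(1-s)$, $n(1-t)$ and $nH_n(s,t)$, up to $O(n^{0.6})$. She therefore rises with probability $(1-t-H_n)/U_{H_n}+o(1)$. Reversing the runs gives the corresponding formula for falls. Summing over rectangles,
$$\phi=\frac{1-s-H}{U_H}\nu_I=\Big(1-\frac{1-t}{U_H}\Big)\nu_I,\qquad \chi_I=\frac{\Delta_H}{U_H}\nu_I.\tag{6}$$

Next fix a rational $s<1$, and condition only on the first run up to visit $2ns$. Call a vertex *new* if it is unvisited by then. In the second run, an ordinary agent can answer with a new object only if she is new or she falls. In either case her answer is uniform. At normalized time $t'$ it is new with probability $H_n(s,t')/(1-t')+o(1)$. Counting the new objects visited by time $t$ gives
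$$H(s,0)-H(s,t)=\int_{\{t'\le t\}}\frac{H(s,t')}{1-t'}\Big(\mathbf 1_{\{s'>s\}}\,d\nu_I(s',t')+\mathbf 1_{\{s'\le s\}}\,d\phi(s',t')\Big).$$
By (6), the right side equals
$$\int_0^t\frac{H(s,t')}{1-t'}\,dt'-\int_{[0,s]\times[0,t]}H(s,t')\,\frac{d\nu_I(s',t')}{U_H(s',t')}.$$
This is a linear equation in $t$, driven by locally Lipschitz functions, with $H(s,0)=1-s$. Its solution is the first equation of (2). Continuity extends it to all $s$. Exchanging the sides gives the remaining assertions. ∎

## D Proof of Proposition 3

Subscripts $s,t$ denote partial derivatives. We use the chain rule
$$\partial_s\partial_t\,g(f)=g'(f)\,\partial_s\partial_tf+g''(f)f_sf_t.$$
It holds, by mollification, when $g$ is smooth, $f$ is Lipschitz, and $\partial_s\partial_tf$ is a measure.

*Step 1: the two sides agree.* By (2), $G,H\ge(1-s)(1-t)$. Since $\partial_s\partial_tH=\nu_O$, the chain rule gives
$$\nu_O=\frac H{U_H}\nu_I+\frac{H_sH_t}H\,ds\,dt,\qquad \nu_I=\frac G{U_G}\nu_O+\frac{G_sG_t}G\,ds\,dt.\tag{7}$$
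Put $\sigma=\nu_O-\nu_I$ and $E=H-G$. The marginals agree, so $E(s,t)=\sigma([0,s]\times[0,t])$. Subtracting,
$$\Big(1+\frac G{U_G}\Big)\sigma=\Big(\frac H{U_H}-\frac G{U_G}\Big)\nu_I+\Big(\frac{H_sH_t}H-\frac{G_sG_t}G\Big)ds\,dt.$$
On $[0,1-\eta]^2$ this gives $|\sigma|\le C|E|\,\nu_I+C(|E|+|E_s|+|E_t|)\,ds\,dt$.

Let $M(s,t)=|\sigma|([0,s]\times[0,t])$. It bounds $|E|$, $\int_0^s|E_s|$ and $\int_0^t|E_t|$. Since $M$ is monotone and $\nu_I$ has uniform marginals,
$$M(s,t)\le C\int_0^sM(x,t)\,dx+C\int_0^tM(s,x)\,dx.$$
Gronwall's inequality, applied to $z\mapsto\sup_{s+t\le z}M(s,t)$, gives $M=0$. Thus $G=H$ solves (1). Dropping subscripts, (7) becomes
$$\frac\Delta U\,\nu=\frac{G_sG_t}G\,ds\,dt.\tag{8}$$

*Step 2: every nondiagonal solution is a delay of a proper one.* Let $h<1$ be the largest number such that $\nu$ has no off-diagonal mass in $\{\min(s,t)<h\}$. The restriction of $\nu$ to $[h,1]^2$, rescaled to a probability measure on $[0,1]^2$, again satisfies (1). So assume $h=0$.

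For every $s>0$, there is then off-diagonal mass in $[0,s]\times[0,1]$. Otherwise the diagonal would exhaust both marginals on $[0,s]$. This mass is absolutely continuous, by (8) and $\Delta\ge|s-t|$. At its density points $(s',t')$,
$$U(s',t')-(1-s')=\nu([0,s']\times(t',1])>0.$$
Now rewrite (1) as
$$\log\frac{1-t}{G(s,t)}=\int_{[0,s]\times[0,1]}\Big(\frac1{1-s'}-\frac{\mathbf 1_{\{t'\le t\}}}{U(s',t')}\Big)d\nu.$$
The integrand is nonnegative, and positive on a set of positive measure. Hence $G<1-t$. Symmetrically, $G<1-s$.

*Step 3: a first-order equation.* Let $G$ be proper. Then $\Delta>0$ on $(0,1)\times[0,1)$, and (1) and (8) give $\partial_s\partial_t\log G=G_sG_t/(G\Delta)$. For almost every $s$, the function $p=-\partial_s\log G$ solves $p_t=pG_t/\Delta$ with $p(s,0)=1/(1-s)$. Hence $p=\Phi[G]$, where
$$\Phi[K](s,t):=\frac1{1-s}\exp\int_0^t\frac{K_t(s,x)}{\Delta_K(s,x)}\,dx=\frac1{1-s}\sqrt{\frac s{\Delta_K(s,t)}}\,\exp\Big(-\frac12\int_0^t\frac{dx}{\Delta_K(s,x)}\Big).\tag{9}$$
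The second form uses $K_t=-(1+\partial_t\Delta_K)/2$ and $\Delta_K(s,0)=s$. It is continuous, so $-\partial_s\log G=\Phi[G]$ everywhere in $(0,1)^2$.

*Step 4: comparison.* Let $K>0$ be locally Lipschitz on $[0,1)^2$ and differentiable in $s$ in the interior. Suppose it equals $\min(1-s,1-t)$ on the axes and is smaller elsewhere. We claim that $-\partial_s\log K\le\Phi[K]$ implies $G\le K$.

Fix $h>0$. A change of variables shows that $-\partial_s\log K^h\le\Phi[K^h]$ for $s,t>h$. Suppose $G\ge K^h$ somewhere in $[h,1-\eta]^2$, and choose such a point $(s,t)$ with smallest $s$. Since $G$ is proper, $s,t>h$.

At this point $G=K^h$. Also $\Delta_G(s,x)\ge\Delta_{K^h}(s,x)$ for all $x\le t$, strictly for $0<x\le h$. The second form of (9) gives $\Phi[G]>\Phi[K^h]$, so $\partial_s\log(G/K^h)<0$. Then $G>K^h$ at slightly smaller $s$, a contradiction. Letting $h,\eta\to0$ proves the claim.

Applying the claim to two proper solutions, in both orders, gives uniqueness.

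*Step 5: the bound on $\gamma$.* Put $x=-\log(1-s)$, $y=-\log(1-t)$, $\Lambda=(x^5+y^5)^{1/5}$ and $K=e^{-\Lambda}$. Then
$$\Delta_K/K=e^{\Lambda-x}+e^{\Lambda-y}-2\ge2\Lambda-x-y\ge(2-2^{4/5})\Lambda\ge\Lambda/4.$$
By the first form of (9),
$$(1-s)\Phi[K]\ge\exp\Big(-4\int_x^\Lambda\frac{dz}z\Big)=(x/\Lambda)^4=-(1-s)\,\partial_s\log K.$$
Step 4 therefore gives $G\le e^{-\Lambda}$.

By the chain rule and (8), $\partial_s\partial_t(G\log G)=(1+\log G+\Delta/U)\,\nu$. Integrate over $[0,1-\eta]^2$ and let $\eta\to0$. The boundary terms vanish, and $-\log G\le x+y$ is integrable. Thus
$$\gamma=-\int\log G\,d\nu-1\ge\int\Lambda\,d\nu-1.$$
Under $\nu$, both $x$ and $y$ have mean one, and $G$ is their joint survival function. Also $\Lambda=x+y$ on the axes, and $\Lambda_{xy}=-4x^4y^4/\Lambda^9$. By Fubini's theorem,
$$\int\Lambda\,d\nu=2-4\iint\frac{x^4y^4}{\Lambda^9}\,G\,dx\,dy\ \ge\ 2-4\iint\frac{x^4y^4}{\Lambda^9}e^{-\Lambda}\,dx\,dy.$$
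In the variables $x^5,y^5$, the last integral reduces to $\frac15\int_0^\infty e^{-\Lambda}d\Lambda=\frac15$. Hence $\gamma\ge1/5$. ∎

## E Proof of Theorem 2

We first construct the limiting forest. Its roots are $i,o_1,o_2,\dots$. Each node independently has a Poisson(1) number of claims of each rank $j\ge1$, and a claim of rank $j$ supplies $j$ children.

If the children have independent uniform times, the times of the live claimants form a Poisson process with intensity $\sum_ju^{j-1}du=du/(1-u)$. Their minimum is again uniform. By Kolmogorov's extension theorem, the forest therefore carries times that satisfy (4), with the times at each depth independent and uniform given the forest down to that depth.

Let $Z$ be the unit vector indicating the first $j$ with $u(o_j)>u(i)$. Let $Z_n$ indicate the rank of $\mu(i)$ in the finite market.

**Lemma E.1.** For fixed $r,R$, the shape of $i$'s neighborhood and $Z_n$ converge jointly in distribution to the limiting forest, truncated at depth $r$ and rank $R$, and $Z$.

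*Proof.* We generate both forests from the roots downward.

In the limiting forest, let $\mathcal P_s$ be the Poisson process of claims, marked by their members' times, with the live claims of time below $s$ deleted. There are two kinds of conditioning.

- Given $u(x)>s$, the claims on $x$ form $\mathcal P_s$.
- Given $u(x)=s$, they form $\mathcal P_s$ together with one live claim of time $s$. This claim has rank $j$ with probability $(1-s)s^{j-1}$, and its other members have independent uniform times in $[0,s]$.

For each claim, reveal all its members' times, with one exception. For the first $w_l$ with $u(w_l)>u(v)$, if any, reveal only this inequality. Treat $i$'s list in the same way. The two rules then generate the forest and $Z$.

In the finite market, take $i$ uniformly at random. Let $\eta\to0$ slowly enough that Lemma 1 holds. All but $o_p(n)$ vertices are then regular and have regular predecessors. In the graph joining each vertex to the first $R$ entries of its list, balls of fixed radius are trees with high probability, and their sizes have bounded second moments. By the Cauchy–Schwarz inequality, $i$'s neighborhood avoids the exceptional vertices with high probability.

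Condition on the record and give each vertex the time $\tau/2n$. The lists are independent. The list of a regular vertex $v$ is obtained from a uniform list by exchanging its first member of $F_v$ with $v^+$. Up to $n^{0.6}$ vertices, $F_v$ consists of the opposite-side vertices later than $v$.

Consider a node $x$ of time $s$. Its predecessor ranks above it a geometric number of uniformly chosen earlier vertices. This is the additional live claim in the second rule. Every other vertex $v$ puts $x$ at rank $j$ with probability $(1+o(1))/n$, except that the case in which $x$ is the first member of $F_v$ is deleted. These events are independent across $v$, so the resulting claims converge to $\mathcal P_s$, truncated at rank $R$. Conditioning on the finitely many earlier steps changes these probabilities negligibly.

Finally, $x$ is the first entry later than its claimant $v$ exactly when $x=v^+$. This is exactly the case in which the predecessor's claim is omitted, which gives the first rule. The time of $i$ is uniform and $\mu(i)=i^+$, so the roots match as well. ∎

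Index the lottery $\pi^{r,R}$ by ranks, so that it is a function of the shape. On the limiting forest, let $\pi=\mathbb E[Z\mid\text{forest}]$. We claim that $\pi^{r,R}\to\pi$ in $L^2$ as $R\to\infty$ and then $r\to\infty$.

Use the same times at depth $r$ in the truncated and full forests. By induction toward the roots, each node has the same time in both with probability tending to one as $R\to\infty$. Indeed, its children's times are independent and asymptotically uniform. So for $s<1$ and large $R$, in either forest, the expected number of live claims with rank above $q$ and time below $s$ is at most $\sum_{j>q}((1+s)/2)^j$. Only boundedly many claims matter, up to arbitrarily small probability. Thus $\pi^{r,R}$ tends to the conditional expectation of $Z$ given the first $r$ generations. Martingale convergence proves the claim.

Now take two copies $u,u'$ of the times, independent given the forest. Let $\nu$ be their joint law at a root, with survival function $G$. The children's pairs of times are independent with law $\nu$. The mean number of claims that are live in both copies, with claimant times at most $s$ and $t$, is
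$$\int_{[0,s]\times[0,t]}\sum_{j\ge1}(1-U_G)^{j-1}d\nu=\int_{[0,s]\times[0,t]}\frac{d\nu}{U_G}.$$
The corresponding means for each copy alone are $-\log(1-s)$ and $-\log(1-t)$. Since $G(s,t)$ is the probability of no such claim in either copy, $G$ satisfies (1). By Proposition 3, it is $G_*$ with some delay $h\in[0,1]$.

The two copies select the same object exactly when the first $o_j$ that is later than $i$ in either copy is later in both. Therefore
$$\mathbb E\|\pi\|_2^2=\int\frac G{U_G}\,d\nu=1-\gamma(1-h).$$

Let $f_n=\mathbb E[Z_n\mid\mathcal F]$. By (3) and Theorem 1(b), $\mathbb E\|f_n\|_2^2\to1-\gamma$. Since $k=o(n)$, the neighborhood contains no member of $V_0$ with high probability. So $\pi^{r,R}$ agrees with high probability with the $\mathcal F$-measurable lottery that ignores their claims. Hence
$$\mathbb E\|f_n-\pi^{r,R}\|_2^2=\mathbb E\|f_n\|_2^2-2\,\mathbb E\langle Z_n,\pi^{r,R}\rangle+\mathbb E\|\pi^{r,R}\|_2^2+o(1).$$
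Let $n$, $R$ and $r$ tend to infinity in that order. By Lemma E.1, the right side tends to
$$1-\gamma-\mathbb E\|\pi\|_2^2=-\gamma h.$$
The left side is nonnegative, so $h=0$ and the limit is zero. The ranks are tight, so convergence in $\ell^2$ gives convergence in $\ell^1$. ∎

## F Proofs of the Corollaries

*Corollary 1.* Apply Lemma E.1. The $d$ claims of rank one on $i$ are live and have independent uniform times. The live claims of higher rank have intensity $u\,du/(1-u)$. Thus $\Pr\{u(i)>s\mid d\}=(1-s)^{d+1}e^s$. She receives her first choice when the independent uniform time $u(o_1)$ exceeds $u(i)$, which has probability $1-\mathbb E[u(i)\mid d]$. ∎

*Corollary 2.* By exchangeability, the expected number of agents outside $V_0$ who are worse off is $\frac12\mathbb ED+O(k)$. Let $i$ be such an agent, $o=\mu(i)$, and $j$ the new recipient of $o$.

We use the exchange argument of Che and Tercieux (2026). Suppose $i$ and $j$ both rank below the agents to whom $o$ finally points in the two runs. Exchanging $i$ and $j$ on $o$'s list changes neither run and reverses their priority. So exactly half of these cases count toward $J$ in expectation.

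In any other case, fix $R$. Either one of the four final pointers involved has rank above $R$, or $o$ and some agent rank each other in their top $R$ in one of the profiles. An agent's final pointer has rank above $R$ with probability at most $1/(R+1)$, because TTC and RSD give her the same rank distribution (Pathak and Sethuraman, 2011). By symmetry the same bound holds for objects. The expected number of these cases is thus at most $4n/(R+1)+2R^2$, which is $o(n)$ for $R=\lfloor n^{1/3}\rfloor$. ∎
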